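# The price of evolving privacy: sharp minimax rates for the drift of i.i.d. diffusions under componentwise LDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric estimation of the drift of $N$ independent diffusions on the $d$-dimensional torus. Each path is observed at $n$ dates, and each date is published through its own $\alpha$-locally differentially private (LDP) channel, which sees either the current observation or the last two. We determine the minimax risk over Hölder classes up to constant factors, for every $N$, every $\alpha\le1$ and every $n$ larger than a constant. For reversible diffusions, seeing one date is as good as seeing two. Irreversible drifts obey different rates, and for them a second date can reduce the risk by a power of $N$. In all cases, the non-private rate for smoothness $\beta$ is attainable exactly when $n\alpha^2\gtrsim N^{2/(2\beta+d)}$. The optimal mechanisms are non-interactive and release one data-dependent bit per date.

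## 1 Introduction

Health records, location traces and meter readings follow the same person over time. Under local differential privacy, every measurement is randomized before it leaves its holder. This creates a specific difficulty: the dynamics are encoded in the joint law of successive measurements, yet these measurements are randomized separately.

For independent data, the cost of local privacy in nonparametric estimation is well understood [6, 9], and the theory has been extended to users who hold several independent samples [18]. Less is known under dependence. Amorino and Gloter [2] obtained minimax rates when a fixed number of components are privatized separately. For the spectral density of one Gaussian time series, a problem introduced by Kroll [20], the optimal rates were found by Issartel and Roueff [15] and by Issartel, Ly and Roueff [16]. In these works, a feature of a pair that is invisible in the marginals costs $\alpha^4$ instead of $\alpha^2$.

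Amorino, Gloter and Halconruy [1] brought local privacy to stochastic differential equations. They consider $N$ paths observed at $n$ dates, with one channel for each pair of consecutive observations, and construct an asymptotically normal estimator of a scalar drift parameter. They leave optimality open. They also set aside channels that see a single date, expecting them to be worse, although such channels are the only option when raw data cannot be stored.

We settle these questions for the whole drift function, in any dimension. The model is
$$dX^i_t=b(X^i_t)\,dt+\sqrt2\,dW^i_t,\qquad t\in[0,1],\quad i=1,\dots,N, \tag{1}$$
on the torus, as in the non-private theory of [13, 22]. Without privacy, the squared error for a $\beta$-smooth drift is of order $N^{-2\beta/(2\beta+d)}$; see [7, 8] for $d=1$. Put
$$\rho:=n\alpha^2,\qquad \kappa:=(1\vee\rho)^{d/2}.$$
Our first result is that, for gradient drifts, the private minimax risk is of order
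$$1\wedge\Big\{N^{-\frac{2\beta}{2\beta+d}}+(N\kappa\rho)^{-\frac{\beta}{\beta+d+1}}\Big\},$$
whether the channels see one date or two. Because of $\kappa$, the effective sample size grows faster than the number of releases. The reason is that earlier releases locate an individual within distance $\rho^{-1/2}$, which makes later releases more informative.

Our second result gives the risk for general drifts when $d\ge2$. With one date, the second term above becomes $(N\kappa\rho^2)^{-\beta/(\beta+d+2)}$. With two dates, further regimes appear. The loss anticipated in [1] therefore exists and can be polynomial, but it is caused by irreversibility alone.

The lower bounds need a new information inequality. The contraction bound of [2] expands over subsets of components and adds the terms in absolute value, which is too costly when $n\alpha$ is large. We add them in squares by hypercontractivity [4], after cutting the path into bridges of length about $1/\rho$. We then conclude with the van Trees inequality [12], as in [3].

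For the upper bounds, we locate each individual by a dyadic method borrowed from phase estimation [19]; a related device appears in [17]. The location serves as an instrument in a moment equation of Hansen–Scheinkman type [14], which we correct so that it has no discretization bias. Hence no condition such as $N/n\to0$ is needed.

Section 2 describes the framework. Section 3 contains the procedure and the main results, which are discussed in Section 4. Appendix A states the tools, Appendix B proves the main results, and Appendix C proves the tools.

## 2 Mathematical framework

### 2.1 Setting and assumptions

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. The processes $X^1,\dots,X^N$ are independent $\mathbb T^d$-valued solutions of (1). Their common initial law $\pi_0$ is unknown and arbitrary. We set $\delta=1/n$ and $t_j=j\delta$.

**Assumption 1.** For fixed $\beta\ge2$ and $M>0$, the drift belongs to the class $\mathcal B$ of vector fields whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being $(\beta+1-\lceil\beta\rceil)$-Hölder with constant $M$.

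We write $\mathcal B_\nabla$ for the elements of $\mathcal B$ that are gradients of periodic functions. These are the drifts of reversible diffusions. For $d=1$ they are the drifts with mean zero.

The generator is $\mathcal L_b=\Delta+b\cdot\nabla$, its semigroup is $P^b_t$, and a star denotes the adjoint. We put $e_l(x)=e^{\mathrm il\cdot x}$, and $\Pi_L$ is the projection on the frequencies $|l|_\infty\le L$. A function of $l$ also denotes the corresponding Fourier multiplier. The symbol $\operatorname{av}$ is a uniform average over a finite set. The constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,M$.

### 2.2 Problem formulation

#### 2.2.1 The local differential privacy formalism

Individual $i$ publishes $Z^i_1,\dots,Z^i_n$, with values in standard Borel spaces. Given the paths and the releases of individuals $1,\dots,i-1$, these variables are independent, and
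$$Z^i_j\sim Q^i_j(\,\cdot\mid X^i_{t_{j-1}},X^i_{t_j}),\qquad Q^i_j(A\mid x,x')\le e^\alpha\, Q^i_j(A\mid y,y')\quad\text{for all }A,x,x',y,y'. \tag{2}$$
The kernels may depend on the releases of the previous individuals, as in [2]. The non-interactive case is the framework of [1] with a constant privacy level.

We call (2) a *two-date* mechanism. It is a *one-date* mechanism if no kernel depends on $X^i_{t_{j-1}}$. For $k\in\{1,2\}$ and $\mathcal G\subset\mathcal B$, the minimax risk is
$$\mathcal R_k(\mathcal G)=\inf_{k\text{-date mechanisms}}\ \inf_{\widehat b}\ \sup_{b\in\mathcal G,\ \pi_0}\mathbb E\|\widehat b-b\|_2^2 .$$

#### 2.2.2 Effective privacy

The whole record of an individual is $\alpha_{\rm eff}$-LDP with $\alpha_{\rm eff}=n\alpha$, the effective level used in [1]. By [5], it also satisfies $(\rho/2)$-zero-concentrated differential privacy. We call $\rho$ the *budget*.

## 3 Statistical procedure and main results

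### 3.1 Privatization mechanism and estimation procedure

**Tuning.** Let $\eta$ be a small constant with $1/\eta\in\mathbb N$, fixed in Proposition 1, and let $n\ge\eta^{-6}$. The budget is called *large* if $\rho\ge\eta^{-6}$ and *small* otherwise. Set
$$K=\eta^{-1}\vee\lfloor\eta^2\sqrt\rho\rfloor,\qquad m=\lceil n/K^2\rceil,\qquad \tau=m\delta\in[K^{-2},2K^{-2}].$$
Let $L\ge K$ be an integer. Fix a smooth even $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$, and put $\chi_L=\chi(\cdot/L)$. There are three schemes.

- *Scheme 0* (one date, class $\mathcal B_\nabla$). Here $R=K$ and $\Xi=\{0\}$. For a large budget, $\mu(l)=\chi_L(l)(K^2+|l|^2)^{-1/2}$. For a small budget, $\mu(l)=\chi_L(l)|l|^{-1}\mathbf 1_{l\ne0}$.
- *Scheme 1* (one date, class $\mathcal B$). Here $R=K$, $\Xi=\{0\}$ and $\mu=\chi_L/R$.
- *Scheme 2* (two dates, class $\mathcal B$). Here $R=\lfloor\eta\sqrt n\rfloor$, the set $\Xi$ consists of the $2d$ signed coordinate vectors of length $R$, and $\mu=\chi_L/R$.

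Let $\mathcal K=\{k\in\mathbb Z^d:|k|_\infty\le K\}$, except in Schemes 0 and 2 with a small budget, where $\mathcal K=\{0\}$. In every case,
$$K\le R\le\eta\sqrt n,\qquad R\sup_{\mathbb Z^d}\mu\le\eta^{-1},\qquad \sqrt\delta\,R^2\sup_{\mathbb Z^d}\mu\le\eta. \tag{3}$$

**Public data.** We drop the index $i$ and put $C_1=24(\beta+d+5)$. At each date, the data holder independently draws a function $\varphi$ of $(x,x')=(X_{t_{j-1}},X_{t_j})$ from a law $\varpi$. This law gives mass $1/2$ to each of two labelled lists.

1. The first list consists of $e_\xi(x-x')e_l(x')$, for $\xi\in\Xi\cup\{0\}$ and $|l|_\infty\le C_1L$, with equal weights.
2. For a large budget, the second list consists of $\exp(\mathrm i2^rx'_\ell)$, for $1\le\ell\le d$ and $0\le r\le r_0:=\lceil\log_2(K/\eta)\rceil$, with weights proportional to $2^r$. For a small budget, it consists of $e_k(x')$, $k\in\mathcal K$, with equal weights.

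The holder also draws $\upsilon$ uniformly in $\{1,\mathrm i\}$, and then a sign $\epsilon$ with mean $\lambda\operatorname{Re}(\bar\upsilon\varphi(x,x'))$, where $\lambda=\tanh(\alpha/2)$. The release is $Z_j=(\varphi,\upsilon,\epsilon)$. For each entry $\varphi$ of the lists, define
$$\widehat\varphi_j=\frac{2\upsilon\epsilon}{\lambda\varpi(\varphi)}\mathbf 1\{\varphi\text{ is drawn at date }j\}.$$

**Lemma 1.** *The mechanism satisfies (2). Given the path, $\widehat\varphi_j$ has mean $\varphi(X_{t_{j-1}},X_{t_j})$, and $\sum_\varphi c_\varphi\widehat\varphi_j$ has second absolute moment $4\lambda^{-2}\sum_\varphi|c_\varphi|^2/\varpi(\varphi)$.*

*Proof.* Only $\epsilon$ depends on the data. It is a randomized response [23] with likelihood ratios at most $(1+\lambda)/(1-\lambda)=e^\alpha$. The mean follows from $z=\operatorname{Re}z+\mathrm i\operatorname{Re}(-\mathrm iz)$. The second moment follows because exactly one entry is drawn. ∎

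For a trigonometric polynomial $F$ with frequencies $|l|_\infty\le C_1L$, the first list thus provides a statistic $T^\xi_j[F]$, linear in $F$, such that
$$\mathbb E\big[T_j^\xi[F]\mid X\big]=e_\xi(X_{t_{j-1}}-X_{t_j})F(X_{t_j}),\qquad \mathbb E\big[|T^\xi_j[F]|^2\mid X\big]\le CL^d\alpha^{-2}\|F\|_2^2. \tag{4}$$

**Instruments.** Let $\mathcal S$ be the set of multiples of $2\tau$ in $[1/2,1-2\tau]$, so that $|\mathcal S|\asymp K^2$. For $s\in\mathcal S$ and $k\in\mathcal K$, we build a proxy $G_k$ of $e_k(X_s)$ from the second list.

- For a large budget, let $z_{r,\ell}$ be the average of the estimates of $\exp(\mathrm i2^rx'_\ell)$ over the dates in $[s-u_r,s]$, where $u_r=\eta4^{-r}2^{-(r_0-r)/2}$. Let $\widehat X_\ell$ be the least $y\in[0,2\pi]$ such that $|e^{\mathrm i2^ry}-z_{r,\ell}|\le1/4$ for all $r\le r_0$, or $0$ if there is none. Put $G_k=e_k(\widehat X)$.
- In Scheme 1 with a small budget, $G_k$ is the average of the estimates of $e_k(x')$ over the dates in $[s-\eta^4,s]$.
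- In the remaining cases, $G_0=1$.

**Estimating function.** Let $\mathcal V$ be the space of real vector fields with frequencies in $[-6L,6L]^d$, restricted to gradients in Scheme 0. Write $\bar b=\chi_{2L}b$. As $b$ ranges over the class of the scheme, $\bar b$ ranges over a compact convex set $\mathcal C\subset\mathcal V$.

For a vector field $F$, let $D_\xi F$ be the function with Fourier coefficients $\mathrm i\mu(l)(l+\xi)\cdot\widehat F(l)$. For $w\in\mathcal V$, $k\in\mathcal K$ and $\xi\in\Xi$, set
$$\phi_{k,\xi}=D_\xi(e_kw),\qquad g_{k,\xi}=-\overline{e_\xi\,(\mu\phi_{k,\xi})},\qquad \|w\|_*^2=\operatorname{av}_{k,\xi}\|\phi_{k,\xi}\|_2^2+\|(1-\Pi_L)w\|_2^2 .$$
Integration by parts gives, for every vector field $F$,
$$\int e_\xi F\cdot\nabla g_{k,\xi}=\langle D_\xi F,\phi_{k,\xi}\rangle. \tag{5}$$

Given a candidate $b'\in\mathcal C$, we associate with a function $g$ the *corrected function*
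$$f=U_{b'}^{-1}(g-\delta\mathcal L_{b'}g),\qquad U_{b'}=\mathrm{Id}-P^{b'}_\delta+n\int_0^\delta P^{b'}_u\,du. \tag{6}$$
By Lemma 5, it satisfies $n(P^{b'}_\delta f-f)=\mathcal L_{b'}g$ exactly. Let $f_\xi$ be the corrected function of $g_\xi=\operatorname{av}_kG_kg_{k,\xi}$, and let $F_\xi=\Pi_{C_1L}(e_\xi f_\xi)$.

Take tent-shaped weights $\omega_j\ge0$ with sum $1$, supported on the indices with $[t_{j-1},t_j]\subset[s+\tau,s+2\tau]$. They satisfy $\omega_j\le C/m$ and $|\omega_{j+1}-\omega_j|\le C/m^2$ for all $j$. Define
$$Y_s(w)=\operatorname{Re}\operatorname{av}_\xi\sum_j\omega_j\Big\{nT^\xi_j[F_\xi]-nT^0_{j-1}[F_\xi]-T^0_{j-1}[e_\xi\mathcal L_{b'}g_\xi]\Big\}. \tag{7}$$
The map $w\mapsto\operatorname{av}_{s\in\mathcal S}Y_s(w)$ is a real linear form. We write it as $\langle\mathbf Y(b'),w\rangle_*$ with $\mathbf Y(b')\in\mathcal V$.

**Estimator.** We use projected stochastic approximation [21], with one individual per step:
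$$b_0=0,\qquad b_i=\operatorname{Proj}_{\mathcal C}\Big(b_{i-1}+\frac{\mathbf Y^i(b_{i-1})}{c_1(i+1)}\Big),\qquad \widehat b=b_N. \tag{8}$$
The projection is for $\|\cdot\|_*$, and $c_1$ is given by Proposition 1. The recursion is run on data already published, so the mechanism is non-interactive.

### 3.2 Main results: minimax rates

Define
$$\varepsilon_*=N^{-\frac{2\beta}{2\beta+d}},\qquad \varepsilon_0=(N\kappa\rho)^{-\frac\beta{\beta+d+1}},\qquad \varepsilon_1=(N\kappa\rho^2)^{-\frac\beta{\beta+d+2}},$$
$$\varepsilon_2=(N\kappa\alpha^2)^{-\frac\beta{\beta+d}}+(N\kappa n\rho)^{-\frac\beta{\beta+d+2}}.$$
There is a constant $n_0=n_0(d,\beta,M)$ such that the following results hold uniformly over $N\ge1$, $n\ge n_0$ and $0<\alpha\le1$.

**Theorem 1 (Reversible drifts).** *For every $d\ge1$,*
$$\mathcal R_1(\mathcal B_\nabla)\asymp\mathcal R_2(\mathcal B_\nabla)\asymp1\wedge(\varepsilon_*+\varepsilon_0).$$

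**Theorem 2 (General drifts).** *For every $d\ge2$,*
$$\mathcal R_1(\mathcal B)\asymp1\wedge(\varepsilon_*+\varepsilon_1),\qquad \mathcal R_2(\mathcal B)\asymp1\wedge\big(\varepsilon_*+\min(\varepsilon_1,\varepsilon_2)\big).$$

The nontrivial upper bounds are attained by (8). The lower bounds hold even if $\pi_0$ is known to be uniform.

**Corollary 1 (Negligible privacy).** *As $N\to\infty$, each of these four risks is $O(\varepsilon_*)$ if and only if $n\alpha^2\gtrsim N^{2/(2\beta+d)}$.*

Privacy can thus be negligible while $\alpha\to0$. For the procedure of [1], the negligible regime requires $\alpha\to\infty$.

### 3.3 Convergence rate under effective privacy constraints

Take first $\alpha=\alpha_{\rm eff}/n$ with $\alpha_{\rm eff}$ fixed. In this setting the estimator of [1] has error $N^{-1/6}$ at best for a scalar parameter, reached for $n\asymp N^{1/3}$. With the same $n$ and $\alpha$, Theorem 1 estimates the whole drift on the circle with root mean squared error $N^{-\beta/(3\beta+6)}$. This is smaller as soon as $\beta>2$.

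If instead the budget is fixed, substitution in Theorems 1 and 2 reveals an optimal sampling frequency.

**Corollary 2.** *Let $d\ge2$, fix $\rho\le1$, and let $N\to\infty$. For every $n\ge n_0$,*
$$\mathcal R_2(\mathcal B_\nabla)\asymp(N\rho)^{-\frac\beta{\beta+d+1}},\qquad \mathcal R_1(\mathcal B)\asymp(N\rho^2)^{-\frac\beta{\beta+d+2}}.$$
*Moreover, $\mathcal R_2(\mathcal B)\asymp\mathcal R_2(\mathcal B_\nabla)$ if and only if $n\asymp(N\rho)^{1/(\beta+d+1)}$.*

At this frequency, storing one past observation removes the whole cost of irreversibility. No one-date mechanism does so at any frequency.

## 4 Concluding remarks

The rates can be summarized by one function $I(h)$. The quantity $1\wedge I(h)$ is the fraction of the Fisher information at spatial scale $h$ that an optimal mechanism retains in the least favourable model. Put
$$I_0(h)=\kappa\rho h^{d+2},\qquad I_1(h)=\kappa\rho^2h^{d+4},\qquad I_2(h)=\kappa\alpha^2h^d(1\wedge nh^2)^2.$$
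Then $I$ is given by the following table.

| | One date | Two dates |
|---|---|---|
| Reversible drifts | $I_0$ | $I_0$ |
| General drifts, $d\ge2$ | $I_1$ | $I_1+I_2$ |

In each case, the rate in Theorems 1 and 2 is of order $h_*^{2\beta}$, where
$$h_*=\sup\big\{h\le1:\ Nh^{2\beta+d}(1\wedge I(h))\le1\big\}. \tag{9}$$

Our results assume a periodic model, a constant diffusion coefficient, a constant privacy level and known smoothness $\beta\ge2$. The lower bounds allow interaction between individuals. They do not cover channels that react to earlier releases of the same individual, and we do not know whether such feedback changes the rates.

# Appendix

## A Preliminary results

### A.1 Transition densities, some tools

Let $p_t(x,y)$ be the transition density on $\mathbb R^d$ of (1), for a periodic drift bounded by $C$ in $W^{2,\infty}$. This covers both $\mathcal B$ and $\mathcal C$.

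**Lemma 2.** *(a) For $t\le T$,*
$$p_t(x,y)=(4\pi t)^{-d/2}\exp\big(-|x-y|^2/(4t)+O_T(1+|x-y|)\big).$$
*This holds for any drift bounded by $C$, even a time-dependent one.*

*(b) For $t\le3$ and $i\le3$, we have $|\nabla_x^ip_t(x,y)|\le Ct^{-(d+i)/2}e^{-c|x-y|^2/t}$. The same bound holds for $\nabla_y^i$ when $i\le2$, and also when $i=3$ if $\operatorname{div}b=0$.*

Periodization and Young's inequality give the following bounds on the torus, for $t\le1$, $i\le2$ and $1\le q\le\infty$:
$$\|\nabla^iP_t\|_{q\to q}+\|\nabla^iP_t^*\|_{q\to q}\le Ct^{-i/2},\qquad \|\nabla^iP_t^*\delta_x\|_2\le Ct^{-d/4-i/2}, \tag{10}$$
where $\delta_x$ is a point mass. For $t\in[1/4,1]$, the density $\pi_t$ of $X_t$ satisfies $\pi_t\ge c$ and $\|\pi_t\|_{W^{1,\infty}}\le C$. Bayes' formula then gives
$$\mathbb E[\operatorname{dist}(X_{s-u},X_s)^2\mid X_s]\le Cu,\qquad s\in[1/2,1],\ u\le1/4. \tag{11}$$

**Lemma 3.** *If $\zeta\in\mathbb Z^d$ and $t(1+|\zeta|^2)\le C$, then $P_t^*(e_\zeta a)=e^{-t|\zeta|^2}e_\zeta a_t$, where*
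$$\|a_t\|_{W^{1,\infty}}\le C\|a\|_{W^{1,\infty}},\qquad\|a_t-a\|_\infty\le C\sqrt t\,\|a\|_{W^{1,\infty}}.$$

### A.2 Technical results

The next three lemmas concern Section 3.1. There, $c$ and $C$ do not depend on $\eta$, whereas $C_\eta$ may. Put $\Gamma=1/\rho$ in Scheme 1 with a small budget, and $\Gamma=1$ otherwise.

**Lemma 4.** *We have $|\mathbb E[G_k\mid X_s]-e_k(X_s)|\le C\eta$ and $\mathbb E\max_k|G_k|^2\le C_\eta\Gamma$.*

**Lemma 5.** *For $n$ larger than a constant, $U_{b'}$ is invertible on $L^2$. Suppose that $|\xi|\le\sqrt n$ and that $e_\xi g$ has frequencies in $[-3L,3L]^d$. Then the function $f$ in (6) has the following properties.*

*(a) $n(P_\delta^{b'}f-f)=\mathcal L_{b'}g$ and $\|f\|_2\le C(\|g\|_2+\delta\|g\|_{H^2})$.*

*(b) $\|(1-\Pi_{C_1L})(e_\xi f)\|_\infty\le C\sqrt\delta\,L^{-\beta-2}\|g\|_2$.*

*(c) For $q\in C^2$ and $v=b-b'$,*
$$\Big|n\int q\,(P^b_\delta-P^{b'}_\delta)f-\int(P_\delta^{b*}q)\,v\cdot\nabla g\Big|\le C\sqrt\delta\,\|g\|_2\min\big(\|\mathcal L_b^*q\|_\infty\|v\|_2,\ \|\mathcal L_b^*q\|_2\big).$$

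**Lemma 6.** *On $\mathcal V$, we have $\|w\|_2\le C\|w\|_*$. Except in Scheme 0 with a small budget,*
$$\|D_\xi(aF)-aD_\xi F\|_2\le CK^{-1}\|\nabla a\|_\infty\|F\|_2 .$$

The last two lemmas serve the lower bounds.

**Lemma 7.** *Let $X$ be a random element and $S=S(X)$ an integrable random vector. Given $X$, let $Z=(Z_j)_{j\in\mathcal J}$ consist of independent $\alpha$-LDP views of functions $x_j(X)$, with $\alpha\le1$ and $|\mathcal J|\alpha^2\le C$. Then*
$$\mathbb E\big|\mathbb E[S\mid Z]\big|^2\le C\sup_{|\varphi_j|\le1}\sum_{J\subset\mathcal J}(27\alpha^2)^{|J|}\big|\mathbb E[S\,\Phi_J]\big|^2,\qquad\Phi_J=\prod_{j\in J}\varphi_j(x_j(X)),$$
*where the supremum is over real measurable functions.*

Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$. Let $h\le1$ with $2\pi/h\in\mathbb N$. For $a\in\mathbb Z^d$, the function $\psi_a(x)=h(\partial_1^2\Psi)(x/h-a)$ is supported in the *cell* $h(a+[0,1]^d)$. Define
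$$v_a=\nabla\psi_a\quad\text{(gradient case)},\qquad v_a=(-\partial_2\psi_a,\partial_1\psi_a,0,\dots,0)\quad\text{(rotational case)}.$$
Let $\bar v_a$ be the periodization of $v_a$, let $\mathcal A=\{0,\dots,2\pi/h-1\}^d$, and set
$$b_\theta=\sum_{a\in\mathcal A}\theta_a\bar v_a,\qquad|\theta_a|\le ch^\beta.$$
For small $c$, this drift belongs to $\mathcal B$. It is a gradient in the first case and divergence free in the second. With $p$ the transition density for $b_\theta$, put
$$\mathsf k^a_{t,u}(x,y)=\int p_u(x,z)\,v_a(z)\cdot\nabla_zp_{t-u}(z,y)\,dz .$$

In the next lemma, $\tau\le1$ is any positive multiple of $\delta$. The set $\square\subset\mathbb R^d$ is a cube made of cells, with centre $z_\square$ and side $r\in[\sqrt\tau,7\sqrt\tau]$. We write $a\in\square$ when cell $a$ lies in $\square$, and we put $[g]=\sup_z|g(z)|e^{-c_0|z-z_\square|^2/\tau}$.

**Lemma 8.** *For a small constant $c_0$, the following hold for $0<t\le3\tau$.*

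*(a) For $a\in\square$,*
$$\int_0^t\!\!\iint|f(x)\,\mathsf k^a_{t,u}(x,y)\,g(y)|\,dx\,dy\,du\le Ch^d\,\Omega(t)\,[f][g],$$
*where $\Omega(t)=h$ in the gradient case and $\Omega(t)=\sqrt t\wedge(h^2/\sqrt t)$ in the rotational case.*

*(b) In the rotational case,*
$$\sum_{a\in\square}\Big(\int_0^t\Big|\iint f\,\mathsf k^a_{t,u}\,g\Big|\,du\Big)^2\le Ch^{d+4}\big([f]^2\mathcal E_g(t)+[g]^2\mathcal E^*_f(t)\big).$$
*Here $\mathcal E_g$ does not depend on $f$, and $\mathcal E_f^*$ does not depend on $g$. Summed over the positive multiples $t\le3\tau$ of $\delta$, they are at most $Cnr^d[g]^2$ and $Cnr^d[f]^2$ respectively.*

## B Proof of main results

### B.1 Upper bounds

**Proposition 1.** *There are constants $\eta,n_0,c_1,C$ such that, in Scheme $\iota\in\{0,1,2\}$ with $n\ge n_0$, for every $b$ in the class of the scheme, every $\pi_0$ and every $b'\in\mathcal C$,*
$$\mathbb E\langle\mathbf Y(b'),\bar b-b'\rangle_*\ge c_1\|\bar b-b'\|_*^2-CL^{-2\beta},\qquad\mathbb E\|\mathbf Y(b')\|_*^2\le\frac{CL^d}{I_\iota(1/L)}.$$

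*Proof.* Write $P=P^b$, $P'=P^{b'}$ and $v=b-b'$. Let $f_{k,\xi}$ be the corrected function of $g_{k,\xi}$, and let $\mathcal F_s$ be generated by the path and the releases up to time $s$.

Put $n'=n$ in Scheme 2 and $n'=K^2$ in the other schemes. In Schemes 0 and 1 we always sum by parts in (7), so that $T_j^0[F_0]$ has coefficient $n(\omega_j-\omega_{j+1})$. Thus, in all schemes, $F_\xi$ appears in $O(m)$ terms, each with coefficient $O(n'/m)$.

**Step 1: the conditional mean.** By (4), Lemma 5(a) and the Markov property,
$$\mathbb E[Y_s(w)\mid\mathcal F_s]=\operatorname{Re}\operatorname{av}_{k,\xi}G_k\Big\{\sum_j\omega_jP_{t_{j-1}-s}\big[ne_\xi(P_\delta-P'_\delta)f_{k,\xi}\big]+\varrho_{k,\xi}\Big\}(X_s). \tag{12}$$
The deterministic function $\varrho_{k,\xi}$ comes from the truncation $\Pi_{C_1L}$. By Lemma 5(b),
$$\|\varrho_{k,\xi}\|_\infty\le Cn'\sqrt\delta\,L^{-\beta-2}(\sup\mu)\|\phi_{k,\xi}\|_2\le C_\eta L^{-\beta}\|\phi_{k,\xi}\|_2 .$$

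**Step 2: the weighted densities.** Fix $j$ with $\omega_j>0$, and put $t=t_{j-1}-s\in[\tau,2\tau]$. Let $q$ be the density of the measure $\mathbb E[G_k;X_{t_{j-1}}\in\cdot\,]$. By Lemma 4, $q=P_t^*(e_k\pi_s+q_0)$ with $\|q_0\|_\infty\le C\eta$.

Apply Lemma 3 to the first term and (10) to the second. Since $t|k|^2\le4d$, $\sqrt t\le2\eta$ and $\eta K\ge1$, we obtain, for small $\eta$,
$$\operatorname{Re}(\bar e_kq)\ge c,\qquad\|\bar e_kq\|_{W^{1,\infty}}\le C\eta K .$$
Apply Lemma 3 again, with $\zeta=k+\xi$ and time $\delta$. By (3),
$$P_\delta^*(e_\xi q)=e_{k+\xi}\,a,\qquad\operatorname{Re}a\ge c,\qquad\|\nabla a\|_\infty\le C\eta K. \tag{13}$$
Moreover, (10) gives $\|\nabla^iq\|_\infty\le CK^i$ for $i\le2$. Hence $\|\mathcal L_b^*(e_\xi q)\|_\infty\le CR^2$.

**Step 3: the first inequality.** Take $w=\bar b-b'$. Jackson's inequality gives
$$\|b-\bar b\|_2+\|(1-\Pi_L)w\|_2\le CL^{-\beta}.$$
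We take expectations in (12). The term $\varrho_{k,\xi}$ contributes $O(C_\eta L^{-\beta}\|w\|_*)$, because $\mathbb E[G_k\mid X_s]$ is bounded. By Lemma 5(c), (3) and (5), each of the other terms is
$$n\int e_\xi q\,(P_\delta-P'_\delta)f_{k,\xi}=\langle D_\xi(ae_kv),\phi_{k,\xi}\rangle+O(\eta\|v\|_2\|\phi_{k,\xi}\|_2).$$
The fields $v$ and $w$ agree on the frequencies $|l|_\infty\le4L$, so $D_\xi(e_kv)=\phi_{k,\xi}$. Lemma 6 and (13) give
$$\operatorname{Re}\langle D_\xi(ae_kv),\phi_{k,\xi}\rangle\ge c\|\phi_{k,\xi}\|_2^2-C\eta\|v\|_2\|\phi_{k,\xi}\|_2 .$$

In Scheme 0 with a small budget we argue directly. There $\nabla g_{0,0}=\chi_L^2w$ and $\|\phi_{0,0}\|_2\le\|w\|_2$, and the main term is
$$\int\pi_{t_j}\,v\cdot\chi_L^2w\ge c\|w\|_2^2-CL^{-\beta}\|w\|_2.$$

In all cases, we average and use $\|v\|_2\le C\|w\|_*+CL^{-\beta}$ to find
$$\mathbb EY_s(w)\ge(c-C\eta)\|w\|_*^2-C_\eta L^{-\beta}\|w\|_*-CL^{-2\beta}.$$
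Fixing $\eta$ small proves the first inequality. From now on, constants may depend on this $\eta$.

**Step 4: the second inequality.** The norm $\|\cdot\|_*$ is diagonal in frequency. Hence $\mathcal V$ has an orthonormal basis of $O(L^d)$ fields, each with frequencies in a pair $\{l,-l\}$. For such a field $w$ and fixed $\xi$, every frequency occurs in at most two of the functions $g_{k,\xi}$. Since $|\mathcal K|\asymp K^d$,
$$n'\|g_\xi\|_2+\|g_\xi\|_{H^2}\le C\Lambda K^{-d/2}\max_k|G_k| .$$
Here $C\Lambda$ bounds $\sup_l(n'+|l+\xi|^2)\mu(l)$. We may take $\Lambda=L$, $L^2/K$ and $(n+L^2)/\sqrt n$ in Schemes 0, 1 and 2 respectively.

By Lemma 5(a), the sum (7) consists of $O(m)$ statistics $T[F]$, with $O(1)$ of them per date and
$$\|F\|_2\le Cm^{-1}\Lambda K^{-d/2}\max_k|G_k|.$$
Given $\mathcal F_s$ and the path, different dates are independent. We use (4), the bound $\|F\|_\infty\le CL^{d/2}\|F\|_2$, and $m\alpha^2\asymp\rho/K^2\le C$. Summing over the basis, and identifying $Y_s$ with a vector of $\mathcal V$, we get
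$$\mathbb E\|Y_s\|_*^2\le CL^{2d}\Lambda^2K^{-d}\Gamma\Big(1+\frac1{m\alpha^2}\Big)\le CK^2V,\qquad V:=\frac{L^{2d}\Lambda^2\Gamma}{\rho K^d}.$$
The vectors $Y_s-\mathbb E[Y_s\mid\mathcal F_s]$, $s\in\mathcal S$, are martingale differences. Their average therefore has second moment at most $CV$.

It remains to bound the conditional means. In (12), the law of $X_{t_{j-1}}$ given $X_s=x$ has density $q=P_t^*\delta_x$, and (10) gives $\|\nabla^iq\|_2\le CK^{d/2+i}$. Put $\tilde q=P_\delta^*(e_\xi q)$. Then
$$\|\tilde q\|_2\le CK^{d/2},\qquad \|\mathcal L_b^*\tilde q\|_2\le C\|\mathcal L_b^*(e_\xi q)\|_2\le CR^2K^{d/2}.$$
Integration by parts gives $\|\nabla\tilde q\|_2\le CRK^{d/2}$, and so $\|\operatorname{div}(\tilde qv)\|_2\le CRK^{d/2}$. Lemma 5(c) and (3) now yield, for every $w\in\mathcal V$,
$$|\mathbb E[Y_s(w)\mid\mathcal F_s]|\le CK^{d/2}\max_k|G_k|\,\|w\|_* .$$
The conditional means thus have second moment at most $CK^d\Gamma$. This is at most $CV$, because $\Lambda\ge L\ge K$ and $\rho\le CK^2$.

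Finally, $K^d\asymp\kappa$, and $\Gamma/K^2\asymp1/\rho$ in Scheme 1. Substituting the three values of $\Lambda$ gives $V\asymp L^d/I_\iota(1/L)$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $d_i=\mathbb E\|b_i-\bar b\|_*^2$. The projection is a contraction, and individual $i$ is independent of $b_{i-1}$. Proposition 1 gives
$$d_i\le\frac{i-1}{i+1}\,d_{i-1}+\frac{CL^{-2\beta}}{i+1}+\frac{CV}{(i+1)^2}.$$
Multiply by $i(i+1)$, sum over $i$, and use Lemma 6:
$$\mathbb E\|\widehat b-b\|_2^2\le C\Big(L^{-2\beta}+\frac{L^d}{NI_\iota(1/L)}\Big). \tag{14}$$

Let $h_*$ be given by (9). If $h_*=1$, the estimator $0$ suffices. Otherwise the inequality in (9) is an equality at $h_*$, and we take $L=\eta^{-1}\vee\lceil1/h_*\rceil$.

If $\rho h_*^2\le1$, then $L\ge K$. We use a scheme, admissible for the class and the number of dates, with $I_\iota(h_*)\ge I(h_*)/2$.

If $\rho h_*^2>1$, we run Scheme 0 or 1 at the stricter level $\alpha'=1/(h_*\sqrt n)<\alpha$. At that level, $L\ge K$ and $I_\iota(h_*)=1$.

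In both cases, (14) is at most $Ch_*^{2\beta}$. ∎

### B.2 Lower bounds

Let the drift be $b_\theta$ and the initial law be uniform. By Girsanov's theorem, the score of one path has coordinates
$$S_a=2^{-1/2}\int_0^1\bar v_a(X_t)\cdot dW_t,\qquad a\in\mathcal A.$$
The releases $Z$ of one individual have a conditional density, given the path, that is bounded above and below. We can therefore differentiate under the expectation, and their score is $\mathbb E[S\mid Z]$.

**Proposition 2.** *For all channels satisfying (2),*
$$\mathbb E|\mathbb E[S\mid Z]|^2\le C(1\wedge I(h)).$$
*Here $I=I_0$ in the gradient case. In the rotational case, $I=I_1$ for one-date channels and $I=I_1+I_2$ for two-date channels.*

*Proof.* The $\bar v_a$ have disjoint supports, so $\mathbb E|S|^2\le C$. If $\rho h^2>1$, then $I(h)\ge1$ and we are done. Assume from now on that $\rho h^2\le1$. Steps 1 to 4 treat $\rho>1$, and Step 5 treats $\rho\le1$.

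**Step 1: reduction to bridges.** Put $\tau=\lceil\alpha^{-2}\rceil\delta$, so that $\tau\le1$ and $1\le\rho\tau\le2$. Fix an integer $H\ge10\vee c_0^{-1}$.

Lift the process to $\mathbb R^d$ and continue it after time $1$. Start it at time $-H\tau$, uniformly in $[0,2\pi)^d$. At negative times, give it drift $b_\theta$ in the rotational case and drift $0$ in the gradient case. In both cases $X_0$ is uniform modulo $2\pi$, so the law of $(S,Z)$ is unchanged.

Cut $[0,1]$ into at most $2/\tau$ blocks $B=[\ell\tau,(\ell+1)\tau]\cap[0,1]$. Write $S=\sum_BS^B$ accordingly, and group the blocks by the value of $\ell$ modulo $2H+1$. To block $\ell$ attach the *segment* $[(\ell-H)\tau,(\ell+H+1)\tau]$.

Within one group, the segments have disjoint interiors. Reveal, in addition to $Z$, the lifted process at their endpoints. This can only increase the second moment of a conditional expectation. Given the endpoints, the segments together with their releases are independent. The conditional expectation of $S^B$ is therefore
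$$M^B=\mathbb E[S^B\mid\text{endpoints and releases of the segment of }B].$$
Each $M^B$ has mean zero given the past of its segment, so the $M^B$ of one group are orthogonal. Consequently,
$$\mathbb E|\mathbb E[S\mid Z]|^2\le(2H+1)\sum_B\mathbb E|M^B|^2. \tag{15}$$
It suffices to show that $\mathbb E|M^B|^2\le C\tau I(h)$.

**Step 2: expansion on a bridge.** Fix $B$ and the endpoint values $x,y$. Let $\mathbf p(x,y)$ be the transition density across the segment, and let $\mathcal J$ index its releases. Then $|\mathcal J|\alpha^2\le2(2H+1)$. For $\Phi_J$ as in Lemma 7 and $a\in\mathbb Z^d$, define
$$F_a(J)=\mathbf p(x,y)\,\mathbb E\Big[\Phi_J\,2^{-1/2}\!\int_Bv_a(X_t)\cdot dW_t\ \Big|\ x,y\Big].$$
Since $h\le\sqrt\tau$, we can tile $\mathbb R^d$ by cubes $\square$ made of cells, with side $r\in[\sqrt\tau,2\sqrt\tau]$. Distinct cells of one cube are distinct modulo $2\pi$. Lemma 7 and Minkowski's inequality give
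$$\mathbb E[|M^B|^2\mid x,y]\le\frac C{\mathbf p(x,y)^2}\sup_\varphi\Big(\sum_\square\Sigma_\square^{1/2}\Big)^2,\qquad\Sigma_\square=\sum_J(27\alpha^2)^{|J|}\sum_{a\in\square}F_a(J)^2. \tag{16}$$

Define the *window* as $[\ell\tau,(\ell+1)\tau]$ in the gradient case and as $[(\ell-1)\tau,(\ell+2)\tau]$ in the rotational case. The drift equals $b_\theta$ throughout the window.

The indices $j\in J$ for which $[t_{j-1},t_j]$ lies in the window cut it into at most $2|J|+1$ *pieces*. For one-date channels, the pieces are the *gaps* delimited by the dates $t_j$. For two-date channels, they are the *steps* $[t_{j-1},t_j]$ and the remaining gaps. A gap is *inner* if it lies between two such indices, and *outer* otherwise.

Split the stochastic integral over the pieces. By the Markov property and Itô's formula for $P_{t-u}g(X_{\sigma+u})$, a piece $[\sigma,\sigma+t]$ contributes to $F_a(J)$ the term
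$$\int_0^t\mathbf 1_B(\sigma+u)\iint f(z)\,\mathsf k^a_{t,u}(z,z')\,\varphi(z,z')\,g(z')\,dz\,dz'\,du. \tag{17}$$
Here $\varphi=1$ for a gap and $\varphi=\varphi_j$ for step $j$. The function $f$ is the transition density from $x$ to time $\sigma$, weighted by the factors of $\Phi_J$ that precede the piece. The function $g$ is the transition density from time $\sigma+t$ to $y$, weighted by the factors that follow it.

As $|\varphi_j|\le1$, both functions are dominated by the unweighted densities. Let $A_\square$ and $A'_\square$ be the suprema, over times in the window, of the norms $[\,\cdot\,]$ of these two unweighted densities. Then $[f]\le A_\square$ and $[g]\le A'_\square$.

**Step 3: the estimate on one cube.** We claim that
$$\Sigma_\square\le C\tau r^d\kappa^{-1}I(h)\,(A_\square A'_\square)^2. \tag{18}$$
Put $\gamma=81\alpha^2$. By Cauchy–Schwarz and $2|J|+1\le3^{|J|}$, it suffices to sum the squares of (17) over $J$, the pieces and $a\in\square$, with weights $\gamma^{|J|}$. We use repeatedly that $\sum_J(3\gamma)^{|J|}=(1+3\gamma)^{|\mathcal J|}\le C$. In the bounds below we omit the factor $(A_\square A'_\square)^2$.

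*Gradient case.* By Lemma 8(a), the total is at most $C(r/h)^dh^{2d+2}\le C\rho\tau r^dh^{d+2}$.

*Rotational case, outer gaps.* There are at most two for each $J$. One that overlaps $B$ has length at least $\tau$. By Lemma 8(a), they contribute at most $Cr^dh^{d+4}/\tau\le C\rho^2\tau r^dh^{d+4}$.

*Rotational case, inner gaps.* Consider the gap between consecutive indices $i<j$ of $J$. Then $f$ depends only on $J^-=J\cap(-\infty,i]$, and $g$ only on $J^+=J\cap[j,\infty)$. Apply Lemma 8(b).

For the term containing $\mathcal E_g$, fix $J^+$. The sum of $\gamma^{|J^-|}$ over the sets with maximum $i$ is at most $C\gamma$. Distinct values of $i$ give distinct gap lengths, so the sum of $\mathcal E_g$ over $i$ contributes at most $Cnr^d$. The sum over $J^+$ with minimum $j$ gives another factor $C\gamma$, and $j$ takes at most $3n\tau$ values. The total is at most
$$Ch^{d+4}\gamma^2n^2\tau r^d\le C\rho^2\tau r^dh^{d+4}.$$
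The term containing $\mathcal E_f^*$ is treated symmetrically.

*Rotational case, steps.* These occur only for two-date channels. By Lemma 8(a) with $t=\delta$, they contribute at most
$$C\gamma n\tau(r/h)^dh^{2d}\big(\delta\wedge(h^4/\delta)\big)\le C\tau r^d\alpha^2h^d(1\wedge nh^2)^2.$$
This proves (18).

**Step 4: summation over cubes.** Every time in the window is at a distance between $(H-1)\tau$ and $(H+2)\tau$ from each end of the segment. By Lemma 2(a), the unweighted density from $x$ is at most $C\tau^{-d/2}e^{-|z-x|^2/(5H\tau)}$. Since $c_0\ge1/H$, we deduce
$$A_\square\le C\tau^{-d/2}e^{-|x-z_\square|^2/(6H\tau)},$$
and likewise for $A'_\square$ with $y$ in place of $x$. Summing, and using Lemma 2(a) once more,
$$\sum_\square A_\square A'_\square\le C\tau^{-d}e^{-|x-y|^2/(12H\tau)},\qquad\mathbf p(x,y)\ge c\tau^{-d/2}e^{-|x-y|^2/(7H\tau)}.$$
Insert (18) in (16) and integrate against $\mathbf p(x,y)\,dy$. Since $1/6>1/7$, the Gaussian integral converges, and
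$$\mathbb E|M^B|^2\le C\tau I(h)\,\kappa^{-1}\tau^{-d/2}\le C\tau I(h).$$
With (15), this proves the proposition for $\rho>1$.

**Step 5: the case $\rho\le1$.** We apply Lemma 7 directly, without revealing anything, and put $F_a(J)=\mathbb E[S_a\Phi_J]$. Take $\tau=1$, let the block and the window be $[0,1]$, and use the single cube $[0,2\pi]^d$. Formula (17) still holds, with $f$ a weighted density on the torus and $g$ the conditional expectation of the later factors. Both are viewed as periodic functions on $\mathbb R^d$, and both are bounded by $C$.

In the gradient case, $F_a(\emptyset)=0$ and $\sum_{J\ne\emptyset}(3\gamma)^{|J|}\le C\rho$. Lemma 8(a) gives the bound $C\rho h^{d+2}$.

In the rotational case, the outer gaps contribute nothing. On the last gap, $g=1$. On the first gap, $P_u^*f$ is constant and $\operatorname{div}v_a=0$. The inner gaps and the steps are bounded as in Step 3. Since $\kappa=1$, the result follows. ∎

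*Proof of the lower bounds in Theorems 1 and 2.* Choose $h\in[h_*/2,h_*]$ with $2\pi/h\in\mathbb N$. Use the gradient family for Theorem 1 and the rotational family for Theorem 2.

Given the earlier releases, the channels of individual $i$ are fixed and the law of its path is unchanged. By the chain rule and Proposition 2, the Fisher information matrix $\mathbf J(\theta)$ of all the public data has trace at most $CN(1\wedge I(h))$.

Give the $\theta_a$ independent cosine-squared priors on $[-ch^\beta,ch^\beta]$. Each prior has Fisher information $Ch^{-2\beta}$. Let $\widehat\theta_a$ be the coefficient of the orthogonal projection of $\widehat b$ on $\bar v_a$. The van Trees inequality [12] states that
$$\mathbb E(\widehat\theta_a-\theta_a)^2\ge\big(\mathbb E\,\mathbf J_{aa}(\theta)+Ch^{-2\beta}\big)^{-1}.$$
We have $\|\bar v_a\|_2^2\asymp h^d$ and $|\mathcal A|\asymp h^{-d}$. By convexity and (9),
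$$\mathbb E\|\widehat b-b_\theta\|_2^2\ge\frac{c\,h^{2\beta}}{1+Nh^{2\beta+d}(1\wedge I(h))}\ge c\,h_*^{2\beta}.\qquad∎$$

*Proof of Corollary 1.* Put $h=N^{-1/(2\beta+d)}$. By (9), the risk is $O(\varepsilon_*)$ exactly when $I(h)\gtrsim1$. This holds if $\rho h^2\gtrsim1$. Conversely, if $\rho h^2\le1$, then $I(h)\le2I_0(h)\le2\rho h^2$. ∎

## C Proof of preliminary results

### C.1 Proof of Lemma 2

(a) By Girsanov's theorem, the ratio of $p_t(x,y)$ to the driftless density is
$$\mathbb E\exp\Big(\frac12\int_0^tb\cdot dX-\frac14\int_0^t|b|^2\,ds\Big),$$
where $X$ is the bridge $dX_s=\frac{y-X_s}{t-s}ds+\sqrt2\,dW_s$ started at $x$. If $X^0$ is the centred bridge, then
$$\int_0^t\frac{|y-X_s|}{t-s}ds\le|x-y|+\int_0^t\frac{|X^0_s|}{t-s}ds .$$
The coordinates of $X_s^0$ are Gaussian with variance at most $2(t-s)$. Jensen's inequality for the probability measure $ds/(2\sqrt{t(t-s)})$ shows that the last integral has bounded exponential moments of each order. The same is true of $\int b\cdot dW$. The upper bound follows from Cauchy–Schwarz, and the lower bound from Jensen's inequality.

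(b) We use the interior Schauder estimate [11, Chapter 3]. Let $u$ solve $\partial_tu=\Delta u+B\cdot\nabla u+Vu$ on a parabolic cylinder of radius $r\le1$. If $B,V$ are bounded in $W^{1,\infty}$, then $r^i|\nabla^iu|\le C\sup|u|$ at the top centre, for $i\le2$. If they are bounded in $W^{2,\infty}$, differentiating the equation gives the case $i=3$.

Take $r=\sqrt t/2$ and use (a). The backward equation has $(B,V)=(b,0)$, and the forward equation has $(B,V)=(-b,-\operatorname{div}b)$. ∎

### C.2 Proof of Lemma 3

The function $a_t$ solves
$$\partial_ta_t=\Delta a_t+(2\mathrm i\zeta-b)\cdot\nabla a_t-(\mathrm i\zeta\cdot b+\operatorname{div}b)a_t .$$
Put $y(t)=\|a_t\|_{W^{1,\infty}}$. Duhamel's formula for the heat semigroup gives
$$y(t)\le y(0)+C(1+|\zeta|)\int_0^t(t-u)^{-1/2}y(u)\,du.$$
Iterating once and applying Gronwall's lemma yields $y(t)\le Cy(0)$. The same formula then gives $\|a_t-a\|_\infty\le C(\sqrt t+t(1+|\zeta|))y(0)\le C\sqrt t\,y(0)$. ∎

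### C.3 Proof of Lemma 4

Suppose that the budget is large. Then $4^{r_0}\le4\eta^2\rho$. The average $z_{r,\ell}$ involves at least $nu_r$ dates, and its function is drawn with probability at least $c2^{r-r_0}$. Lemma 1 and (11) give
$$\mathbb E\big[|z_{r,\ell}-e^{\mathrm i2^rX_{s,\ell}}|^2\mid X_s\big]\le C4^ru_r+\frac{C2^{r_0-r}}{\rho u_r}\le C\eta\,2^{-(r_0-r)/2}.$$
Hence all these errors are at most $1/4$, with conditional probability at least $1-C\eta$.

On that event, let $\vartheta\in[-\pi,\pi]$ represent $\widehat X_\ell-X_{s,\ell}$. For every $r\le r_0$ we have $|e^{\mathrm i2^r\vartheta}-1|\le1/2$, so $2^r\vartheta$ is within $1$ of $2\pi\mathbb Z$. Induction on $r$ gives $|\vartheta|\le2^{-r_0}\le\eta/K$. Thus $|G_k-e_k(X_s)|\le d\eta$ on this event. Since $|G_k|=1$, both claims follow.

In Scheme 1 with a small budget, (11) bounds the bias by $CK\eta^2=C\eta$. Lemma 1 gives $\mathbb E|G_k|^2\le1+C_\eta/\rho\le C_\eta/\rho$, and $|\mathcal K|\le C_\eta$. The remaining cases are trivial. ∎

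### C.4 Proof of Lemma 5

For any complex drift $B$ bounded by $C$, the Duhamel series and the bound $\|\nabla e^{u\Delta}\|_{2\to2}\le u^{-1/2}$ give $\|P^B_u-e^{u\Delta}\|_{2\to2}\le C\sqrt u$. The operator $U_0$ is the multiplier $(1+1/z)(1-e^{-z})\ge1$, where $z=\delta|l|^2$. Hence, for large $n$, a Neumann series inverts $U_B$, and
$$\|U_B^{-1}-U_0^{-1}\|_{2\to2}\le C\sqrt\delta. \tag{19}$$
Both series converge in norm, so $U_B^{-1}$ is holomorphic in $B$. It also commutes with $P^B_u$.

(a) Let $A=n\int_0^\delta P_u^{b'}du$. Then $A(1-\delta\mathcal L_{b'})=U_{b'}$, so $Af=g$. Applying $\mathcal L_{b'}$ gives the identity. The norm bound follows from (19).

(b) Put $\tilde g=g-\delta\mathcal L_{b'}g$. Then $\|\tilde g\|_2\le CL^2\|g\|_2$, and $e_\xi\tilde g$ has frequencies in $[-9L,9L]^d$. Since $U_0^{-1}$ preserves frequencies, it suffices to treat $f_1=(U_{b'}^{-1}-U_0^{-1})\tilde g$.

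Let $y_0=(\log L)/(12L)$. Let $z$ be a complex multiple of a coordinate vector, with $|\operatorname{Im}z|\le y_0$. A trigonometric polynomial of degree at most $6L$ grows in sup norm by at most $e^{6Ly_0}=\sqrt L$ under translation by $z$. Applying this to $\nabla b'$, we get
$$\|b'(\cdot+z)\|_\infty\le C+Cy_0\sqrt L\le C.$$

The function $z\mapsto(U^{-1}_{b'(\cdot+z)}-U_0^{-1})\tilde g(\cdot+z)$ is holomorphic, and it equals $f_1(\cdot+z)$ for real $z$. Its Fourier coefficient at $l-\xi$ is therefore $e^{\mathrm i(l-\xi)\cdot z}\widehat f_1(l-\xi)$ throughout the strip. Also,
$$\|\tilde g(\cdot+z)\|_2\le|e^{-\mathrm i\xi\cdot z}|\,L^{3/4}\|\tilde g\|_2.$$
Using (19) with the best choice of $z$, we obtain
$$|\widehat f_1(l-\xi)|\le C\sqrt\delta\,L^3e^{-y_0|l|_\infty}\|g\|_2 .$$
The sum over $|l|_\infty>C_1L$ is at most $C\sqrt\delta\,L^{3+d-C_1/24}\|g\|_2$, which is the claim.

(c) By Duhamel's formula,
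$$n\int q\,(P^b_\delta-P^{b'}_\delta)f=n\int_0^\delta\!\!\int(P^{b*}_{\delta-u}q)\,v\cdot\nabla P_u^{b'}f\,du .$$
Replacing $P^{b*}_{\delta-u}q$ by $P^{b*}_\delta q$ produces the main term, because $Af=g$. The difference of these two functions has norm at most $Cu\|\mathcal L_b^*q\|$, both in $L^2$ and in $L^\infty$. Moreover, by (10),
$$\|\nabla P^{b'}_uf\|_2=\|\nabla P^{b'}_{u/2}(1-\delta\mathcal L_{b'})P^{b'}_{u/2}U_{b'}^{-1}g\|_2\le C\delta u^{-3/2}\|g\|_2 .$$
Hölder's inequality, the bound $\|v\|_\infty\le C$ and $\int_0^\delta u^{-1/2}du=2\sqrt\delta$ finish the proof. ∎

### C.5 Proof of Lemma 6

For the first claim, it suffices to treat the frequencies $|l|_\infty\le L$, for which $\chi_L(l+k)=1$. In Scheme 0, $\widehat w(l)$ is parallel to $l$ and $\widehat w(0)=0$, which settles the case of a small budget.

In all other cases, $k+\xi$ has a symmetric law with covariance at least $cR^2\,\mathrm{Id}$. Hence
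$$\operatorname{av}_{k,\xi}|(l+k+\xi)\cdot\widehat w(l)|^2\ge|l\cdot\widehat w(l)|^2+cR^2|\widehat w(l)|^2 .$$
This suffices in Schemes 1 and 2. In Scheme 0, the right side is at least $c(K^2+|l|^2)|\widehat w(l)|^2$, while $\mu(l+k)^2\ge c/(K^2+|l|^2)$.

For the second claim, $D_\xi$ is the convolution on $\mathbb R^d$ with the inverse Fourier transform $\check\sigma$ of $\sigma(l)=\mathrm i\mu(l)(l+\xi)$. The commutator thus has norm at most $\|\nabla a\|_\infty\int|z||\check\sigma(z)|\,dz$.

In Schemes 1 and 2, scaling bounds this integral by $C(1/R+1/L)\le C/K$. In Scheme 0, we have $|\nabla^i\sigma(l)|\le C_i(K+|l|)^{-i}$ for all $i$. In a smooth dyadic decomposition, the part of $\sigma$ at scale $2^jK$, $j\ge0$, contributes at most $C/(2^jK)$. Summing over $j$ gives the claim. ∎

### C.6 Proof of Lemma 7

Let $\nu_j$ be the law of $Z_j$ at a fixed input, and let $\nu=\bigotimes_j\nu_j$. The channel has a jointly measurable density $q_j(z\mid\cdot)\in[e^{-\alpha},e^\alpha]$ with respect to $\nu_j$. Put
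$$F(z)=\mathbb E\Big[S\prod_jq_j(z_j\mid x_j)\Big],\qquad G(z)=\mathbb E\prod_jq_j(z_j\mid x_j).$$
Then
$$\mathbb E|\mathbb E[S\mid Z]|^2=\int\frac{|F|^2}G\,d\nu\le\|F\|^2_{L^4(\nu)}\|1/G\|_{L^2(\nu)}.$$
Since $\int q_j\,d\nu_j=1$ and $|q_j-1|\le2\alpha$, Taylor's formula gives $\int q_j^{-2}d\nu_j\le1+C\alpha^2$. By Jensen's inequality, $\|1/G\|_{L^2(\nu)}\le C$.

Let $z,z'$ be independent with law $\nu$, and set
$$\varphi_j=\frac{q_j(z_j\mid\cdot)-q_j(z'_j\mid\cdot)}{3\alpha},$$
so that $|\varphi_j|\le1$. Then $F(z)$ is the average over $z'$ of $\mathbb E[S\prod_j(1+3\alpha\varphi_j)]$. Exchanging $z_j$ and $z_j'$ changes the sign of $\varphi_j$. With independent uniform signs $\sigma_j$, Jensen's inequality therefore gives
$$\|F\|_{L^4(\nu)}^4\le\mathbb E_{z,z'}\mathbb E_\sigma\Big|\sum_J(3\alpha)^{|J|}\,\mathbb E[S\Phi_J]\prod_{j\in J}\sigma_j\Big|^4 .$$
Bonami's inequality [4] states that $\|\sum_Jc_J\prod_{j\in J}\sigma_j\|_4^2\le\sum_J3^{|J|}|c_J|^2$ for real coefficients. It extends to Euclidean vectors by Minkowski's inequality. Applying it for fixed $z,z'$ proves the lemma. ∎

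### C.7 Proof of Lemma 8

By Lemma 2(b), for small $c_0$, $z\in\square$ and $t\le3\tau$,
$$\int|\nabla_z^ip_t(z,y)||g(y)|\,dy\le Ct^{-i/2}[g],\qquad\int|f(x)||\nabla^i_zp_t(x,z)|\,dx\le Ct^{-i/2}[f], \tag{20}$$
for the orders $i$ allowed in that lemma. If the integrals are restricted to the complement of the tripled cube $3\square$, the bounds gain a factor $e^{-c\tau/t}$.

Two integrations by parts give, with norms taken on cell $a$,
$$\Big|\int\psi_a\Theta\Big|\le Ch\min\big(\|\Theta\|_{L^1},\,h^2\|\nabla^2\Theta\|_{L^1}\big). \tag{21}$$
The same bound holds for $v_a$ without the leading factor $h$. Put $\mathsf h(u)=u^{-1/2}(1\wedge h^2/u)$, so that $\int_0^\infty\mathsf h=4h$. In the rotational case we also use the identity
$$\int F\,v_a\cdot\nabla G=\int\psi_a\,(\partial_2F\,\partial_1G-\partial_1F\,\partial_2G). \tag{22}$$

(a) Let $u'=u\wedge(t-u)$. In the gradient case, (21) for $v_a$ and (20) give
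$$\iint|f\,\mathsf k^a_{t,u}\,g|\le Ch^d\,\mathsf h(u')[f][g].$$
In the rotational case, (20), (21) and (22) give the bound $Ch^{d+1}t^{-1/2}\mathsf h(u')[f][g]$. Using (20) alone gives the bound $Ch^d(t-u)^{-1/2}[f][g]$. Integrating these three bounds over $u$ proves (a).

(b) Define
$$\mathcal E_g(t)=\sup_{t/2\le t'\le t}\ \sum_{i=0}^2t^i\|\nabla^{1+i}P_{t'}g\|^2_{L^2(\square)},$$
and define $\mathcal E_f^*$ in the same way with $P^*$. Let $u\le t/2$, and let $\Theta$ be the bracket in (22) for $F=P_u^*f$ and $G=P_{t-u}g$. By (20),
$$\|\Theta\|_{L^2(\square)}+u\|\nabla^2\Theta\|_{L^2(\square)}\le Cu^{-1/2}[f]\,\mathcal E_g(t)^{1/2}.$$
Then (21) and Cauchy–Schwarz on each cell give
$$\Big(\sum_{a\in\square}\Big|\int\psi_a\Theta\Big|^2\Big)^{1/2}\le Ch^{1+d/2}\,\mathsf h(u)\,[f]\,\mathcal E_g(t)^{1/2}.$$
Integrate over $u\le t/2$ by Minkowski's inequality. The range $u\ge t/2$ is symmetric, because $P^*$ is the semigroup of the drift $-b_\theta$. This proves the displayed inequality in (b).

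It remains to sum $\mathcal E_g(t)$. As in the Carleson estimate of [10], write $g=g_1+g_2$ with $g_1=g\mathbf 1_{3\square}$. The improved form of (20) gives
$$\mathcal E_{g_2}(t)\le Cr^dt^{-1}e^{-c\tau/t}[g]^2\le Cr^d\tau^{-1}[g]^2.$$
There are at most $3n\tau$ values of $t$, so this part has the required sum.

For $g_1$, we use norms on $\mathbb R^d$. Since $P_t1=1$,
$$\nabla^{1+i}P_tG(x)=\int\nabla_x^{1+i}p_t(x,y)\,(G(y)-G(x))\,dy.$$
Lemma 2(b) and $\|G(\cdot+z)-G\|_2\le|z|\|\nabla G\|_2$ give $\|\nabla^{1+i}P_tG\|_2\le Ct^{-i/2}\|\nabla G\|_2$. By the semigroup property, $\mathcal E_{g_1}(t)\le C\|\nabla P_ug_1\|_2^2$ for every $0<u\le t/4$. Average over $u\in[(t-\delta)/4,t/4]$ and sum over $t$:
$$\sum_t\mathcal E_{g_1}(t)\le Cn\int_0^\infty\|\nabla P_ug_1\|_2^2\,du\le Cn\|g_1\|_2^2\le Cnr^d[g]^2 .$$
The middle inequality is the energy estimate, which holds because $\operatorname{div}b_\theta=0$. The argument for $\mathcal E_f^*$ is identical. ∎
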